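# Universal Witnesses for Testing Invariance in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

For any given distribution, a few Haar-random group elements are likely to expose half of its worst-case asymmetry. We ask whether the elements can be fixed in advance so that they work for *every* distribution. For the Wasserstein distances $W_p$, $1\le p<\infty$, on a compact homogeneous manifold, we give a complete answer: a finite set works, up to a constant factor, *if and only if it has a spectral gap*. Two rotations therefore suffice on every sphere of dimension at least two, and larger finite sets recover the Haar factor $2$ to any accuracy. Existing equidistribution estimates lose an unbounded factor here. The main case is $p=1$, where averaging over a finite set is never a strict contraction. Its dual form says that every mean-zero Lipschitz function is a finite sum of differences $u-u\circ s$ with $u$ Lipschitz. For $p>1$ we also treat non-transitive actions under a condition on the orbit average. We show that this condition cannot be dropped, and that no finite set works for $W_\infty$.

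## 1. Introduction

A test of symmetry can try only finitely many transformations, although the group is often infinite. Soleymani et al. (2026) showed that random transformations are enough. If a compact group $G$ with Haar measure $\alpha$ preserves a metric $D$ on distributions, then

$$\sup_{g\in G}D(\mu,g\mu)\le 2\,\mathbb E_{g\sim\alpha}D(\mu,g\mu),\tag{1}$$

and a Haar-random element attains half of the supremum with probability at least $1/2$.

In this guarantee, $\mu$ is fixed before the transformations are drawn. That order is reversed when a benchmark publishes its transformations, or when a generative model is trained against the rotations later used to audit it. We therefore consider the following problem.

**Given.** A compact group $G$ acting on $\mathcal X$, and an invariant metric $D$.
**Wanted.** A finite set $S\subset G$ and a constant $K$ such that

$$\sup_{g\in G}D(\mu,g\mu)\le K\max_{s\in S}D(\mu,s\mu)\qquad\text{for all }\mu\in\mathcal P(\mathcal X).\tag{2}$$

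We call such an $S$ a *universal witness set*. For Hilbertian discrepancies, such as MMD with an invariant kernel, (2) follows directly from a spectral gap. For Wasserstein distances there are two obstacles.

The first is scale. Inequality (2) has no additive error, so taking a fine net of $G$ does not prove it. Suppose that each element of $S$ moves $\mu$ by at most $\eta$. Even if words of length $k$ equidistribute exponentially fast, the triangle inequality bounds the left side of (2) only by $O(k\eta+e^{-ck})$. The best choice of $k$ gives $O(\eta\log(1/\eta))$.

The second is geometry. The usual way to use a spectral gap is to embed the metric in an $L^r$ space. However, $W_1$ over the plane does not embed in $L^1$ (Naor & Schechtman, 2007). For $p>1$, no bounded-degree graphs are expanders with respect to $W_p$ over $\mathbb R^3$ (Andoni et al., 2018).

Our main result is that on a homogeneous space the ordinary $L^2$ gap is nevertheless exactly what is needed.

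**Theorem 1.1** (Informal version of Theorems 3.2 and 3.4). *Let $G$ act transitively by isometries on a closed connected manifold, and let $1\le p<\infty$. A finite set is a universal witness set for $W_p$ if and only if it has a spectral gap. As the norm of its averaging operator on mean-zero functions tends to zero, one can take $K\to2$.*

**Deterministic recipe.** Fix a finite set with a spectral gap, and let $S$ consist of its words up to a suitable constant length. To test at separation $\epsilon$, reject invariance when $W_p(\widehat\mu,s\widehat\mu)>\epsilon/4$ for some $s\in S$. The same $S$ serves every distribution, separation, sample size and confidence level.

## 2. Background

Let $\mathcal X$ be a closed connected Riemannian manifold of dimension $d\ge1$, with geodesic distance $\rho$ and normalized volume $\sigma$. A compact group $G$ acts on it continuously by isometries. Constants $C$ depend only on $\mathcal X$ and $p$, and $q$ is the exponent conjugate to $p$.

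For a probability measure $\beta$ on $G$, put

$$\beta*\mu=\int g\mu\,d\beta(g),\qquad P_\beta f=\int f\circ g\,d\beta(g),\qquad \lambda(\beta)=\|P_\beta-P_\alpha\|_{L^2(\sigma)\to L^2(\sigma)}.$$

Convolution powers satisfy $\lambda(\beta^{*k})\le\lambda(\beta)^k$. The orbit average is $\mu^G=\alpha*\mu$. Convexity of $W_p^p$ and the triangle inequality give

$$W_p(\mu,\mu^G)\le\sup_{g\in G}W_p(\mu,g\mu)\le2W_p(\mu,\mu^G),\tag{3}$$

and the case $p=\infty$ follows by taking a limit. For a transitive action $\mu^G=\sigma$, so invariance means uniformity. Examples are spheres, rotation groups and Grassmannians.

A finite set $S$ has a *spectral gap* if, for some $\kappa>0$,

$$\max_{s\in S}\|f-f\circ s\|_2\ge\kappa\|f-P_\alpha f\|_2\qquad\text{for all }f\in L^2(\sigma).$$

Equivalently, $\lambda(\beta_S)<1$, where $\beta_S$ is the identity with probability $1/2$ and is otherwise uniform on $S\cup S^{-1}$.

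## 3. Main Results

We begin with three obstructions, which delimit what can be proved.

**Theorem 3.1** (Obstructions). *Let $G$ act transitively on $\mathcal X$.*

1. *There is no universal witness set for $W_\infty$.*
2. *Let $G$ act on $\mathcal X\times[0,1]^3$ through the first factor. For $1<p<\infty$, there is no universal witness set for $W_p$ on this product.*
3. *If $\beta$ is finitely supported, there is no $K$ such that $W_1(\mu,\sigma)\le K\,W_1(\mu,\beta*\mu)$ for all $\mu$.*

The proof is in Section B.2. The third statement says that, in $W_1$, comparing a distribution with a finite augmentation of itself can miss almost all of its asymmetry. Comparing it with each transformed copy separately does succeed.

**Theorem 3.2** (Average-to-worst-case comparison without Haar sampling). *Let $G$ act transitively on $\mathcal X$ and let $1\le p<\infty$. Set*

$$\gamma=\frac2{d+5}\ \text{ if }p=1,\qquad \gamma=\frac{2\min\{1/p,1/q\}}{d+p}\ \text{ if }p>1.$$

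*There is a constant $C_0=C_0(\mathcal X,p)$ such that, for every probability measure $\beta$ on $G$ and all $\mu,\nu\in\mathcal P(\mathcal X)$,*

$$\big(1-C_0\lambda(\beta)^\gamma\big)\max\{W_p(\mu,\sigma),W_p(\nu,\sigma)\}\le\big(\mathbb E_{g\sim\beta}W_p(\mu,g\nu)^p\big)^{1/p}.\tag{4}$$

*In particular, if $C_0\lambda(\beta)^\gamma<1$, then*

$$\sup_{h\in G}W_p(\mu,h\nu)\le\frac{2}{1-C_0\lambda(\beta)^\gamma}\big(\mathbb E_{g\sim\beta}W_p(\mu,g\nu)^p\big)^{1/p}.\tag{5}$$

The proof is in Sections B.3 and B.4. For $p=1$, a maximal function locates the small region where the transport cost of $\nu-\sigma$ is concentrated. We take an optimal Kantorovich potential for $g^{-1}\mu-\sigma$ and smooth it on that region. We skip the parts where the cost of $g^{-1}\mu-\sigma$ is also concentrated, so the potential stays almost optimal. The spectral gap is then used twice. It makes the skipped parts small on average, and it makes the smoothed potentials almost cancel against $\nu-\sigma$.

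*Remark 3.3.* For $p=1$ and $\mu=\nu$, inequality (5) is (1) with $\alpha$ replaced by a measure that may have finite support. The constant $2$ cannot be lowered, since a point mass on a sphere gives equality in (1). The non-uniform version of (1) in Soleymani et al. (2026, Corollary 3.4) requires $\alpha\le B\beta$, which excludes finite support when $G$ is infinite.

### 3.1. Characterization of Universal Witness Sets

**Theorem 3.4** (Spectral characterization). *Let $G$ act transitively on $\mathcal X$. For a finite nonempty set $S\subset G$, the following are equivalent.*

- *(a) $S$ has a spectral gap.*
- *(b) $S$ is a universal witness set for $W_p$ for every $p\in[1,\infty)$.*
- *(c) $S$ is a universal witness set for $W_p$ for some $p\in[1,\infty)$.*
- *(d) Every Lipschitz $f$ with $\int f\,d\sigma=0$ can be written as $f=\sum_{s\in S}(u_s-u_s\circ s)$ with each $u_s$ Lipschitz.*

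*In (b) one can take $K=C/(1-\lambda(\beta_S))$.*

The proof is in Section B.5. Statement (d) implies that every $S$-invariant linear functional on the Lipschitz functions is a multiple of the integral. Neither positivity nor continuity of the functional is assumed.

**Corollary 3.5** (Two rotations suffice). *On the sphere $\mathbb S^d$, $d\ge2$, there are two rotations that form a universal witness set for every $W_p$ with $p<\infty$. For each such $p$ and each $K>2$, some finite set of rotations satisfies (2).*

*Proof.* Let $H=SO(d+1)$ if $d\ne3$, and let $H=SU(2)$ if $d=3$. Then $H$ is a connected compact simple Lie group acting transitively on $\mathbb S^d$. The pairs that generate a dense subgroup contain a nonempty open subset of $H^2$ (Breuillard & Gelander, 2003), so one such pair has algebraic entries.

By Benoist & de Saxcé (2016, Theorem 1.2), a probability measure on $H$ has a spectral gap on $L^2(H)$ if its support generates a dense subgroup and has algebraic entries in the adjoint representation. Our pair therefore has a gap on $L^2(\mathbb S^d)$, and Theorem 3.4 applies. For the second claim, use (5) with a high convolution power of $\beta_S$. □

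**Example: the two-sphere.** For each prime $\ell\equiv1\pmod4$, Lubotzky et al. (1986) construct $m=\ell+1$ explicit rotations whose uniform measure has $\lambda=2\sqrt\ell/(\ell+1)$. For $W_1$ they give $K=2+O(m^{-1/7})$. By the case $\ell=5$, the three rotations through $\arccos(-3/5)$ about the coordinate axes are already universal witnesses.

**Example: random witnesses.** No finite set of rotations of the circle has a gap, so there a Haar-random draw is never universal. On $\mathbb S^2$, a Haar-random pair is almost surely universal exactly when it almost surely has a gap. To our knowledge, the latter question remains open; Pikhurko & Sakamoto (2026) prove a zero-one law for it.

### 3.2. Finite-Sample Deterministic Testing

The plug-in argument of Soleymani et al. (2026, Proposition 3.6) now works without their error term $2^{-m}$ for the random search.

**Proposition 3.6.** *Let $S$ satisfy (2) for $W_p$ with $K=5/2$. Reject when $\max_{s\in S}W_p(\widehat\mu,s\widehat\mu)>\epsilon/4$. If $\mu$ is invariant, or if $\sup_gW_p(\mu,g\mu)\ge\epsilon$, the probability of error is at most $\mathbb P(W_p(\widehat\mu,\mu)>\epsilon/16)$.*

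*Proof.* If $W_p(\widehat\mu,\mu)\le\epsilon/16$, the statistic is within $\epsilon/8$ of $\max_sW_p(\mu,s\mu)$. It is then at most $\epsilon/8$ under the null, and at least $2\epsilon/5-\epsilon/8>\epsilon/4$ under the alternative. □

### 3.3. Beyond Transitive Actions

For $p>1$, transitivity can be replaced by a condition on how mass is shared *between* orbits. The distribution within each orbit remains arbitrary.

**Proposition 3.7** (Contraction toward the orbit average). *Let $1<p<\infty$, with $\gamma$ as in Theorem 3.2. The action need not be transitive. If $L^{-1}\sigma\le\nu^G\le L\sigma$, then*

$$W_p(\beta*\nu,\nu^G)\le CL^2\lambda(\beta)^\gamma\,W_p(\nu,\nu^G).$$

Suppose that $\beta$ has finite support $S$ and $CL^2\lambda(\beta)^\gamma\le1/5$. Since $W_p(\nu,\beta*\nu)\le\max_sW_p(\nu,s\nu)$, the proposition and (3) give (2) with $K=5/2$ for all such $\nu$. Theorem 3.1(2) shows that the condition on $\nu^G$ cannot simply be removed, because the cube embeds isometrically in a flat torus.

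**Example: symmetry about an axis.** Let $SO(d)$, $d\ge3$, act on $\mathbb S^d$ fixing the poles. Then $\lambda(\beta)$ is the same as on $\mathbb S^{d-1}$. The hypothesis says only that the law of the latitude is within a factor $L$ of its law under $\sigma$. One finite set of rotations therefore tests axial symmetry on this whole class, at every separation.

## 4. Conclusion

On a homogeneous manifold, random witnesses of Wasserstein asymmetry can be replaced by a fixed finite set exactly when that set has a spectral gap. When such a set exists, a larger one makes the loss in the constant arbitrarily small.

We have not settled general non-transitive actions for $p=1$, or $SO(d)$ acting on $\mathbb R^d$ with an arbitrary radial law. Our constants also depend on the manifold, and we do not know whether they can be made independent of the dimension on spheres.

## A. Related Work

Our question comes from reversing the quantifiers in the random-witness theorem of Soleymani et al. (2026). Koning & Hemerik (2024) also use fixed transformations, to calibrate randomization tests. For finite groups, Tahmasebi & Weber (2026a,b) and Tahmasebi et al. (2026) show that $O(\log|G|)$ random elements approximate the group average simultaneously for all functions, in Hilbert norms.

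**Spectral Gaps and Transport.** Finite sets with a gap were constructed by Lubotzky et al. (1986), Bourgain & Gamburd (2008), and Benoist & de Saxcé (2016), among others. The closest Wasserstein results we know are those of Borda (2021), who derives exponential equidistribution from a gap. These bounds are additive, and lead to the logarithmic loss described in Section 1. For $p=2$ and bounded densities, the comparisons of Loeper (2006) and Peyre (2018) give (2) with a constant depending on the density bound. Theorem 3.2 needs no regularity of $\mu$ and includes $p=1$.

**Banach Space Methods.** Gaps pass from $L^2$ to $L^r$ through the Mazur map (Bader et al., 2007), a device we use for the converse in Theorem 3.4. Rosenblatt (1985) and Willis (1988) studied automatic continuity of invariant functionals on $L^r(G)$ and on continuous functions. Theorem 3.4(d) gives a Lipschitz counterpart.

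Our proof for $p=1$ uses a variant of the grand maximal function (Fefferman & Stein, 1972), Lipschitz truncation (Acerbi & Fusco, 1984), and a Calderón–Zygmund decomposition. Bourgain (1992) used such decompositions to interpolate endpoint Sobolev spaces. What we add is their combination with the spectral gap, through a smoothing that depends on the group element.

## B. Proofs of the Main Results

### B.1. Standard Tools

Write $\langle\xi,f\rangle=\int f\,d\xi$, so that $\langle g\xi,f\rangle=\langle\xi,f\circ g\rangle$. Balls are open, and $\sigma(B(x,r))\asymp\min\{r,1\}^d$. Let $A_rf(x)$ be the mean of $f$ over $B(x,r)$.

**Maximal function and Whitney covers** (see Heinonen et al., 2015). The uncentered Hardy–Littlewood operator $\mathcal M$ is bounded on $L^q$ for $q>1$. For Lipschitz $f$,

$$A_r\big(|f-f(y)|\big)(y)\le Cr\,\mathcal M|\nabla f|(y),\tag{6}$$

$$|f(x)-f(y)|\le C\rho(x,y)\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big).\tag{7}$$

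Every open $U\ne\mathcal X$ has a *Whitney cover*. This consists of balls $B_i=B(x_i,r_i)$ with $4r_i=\rho(x_i,U^c)$, whose doubles have overlap at most $C$, and functions $\chi_i\ge0$ vanishing off $B_i$, with $\sum_i\chi_i=1_U$ and $\operatorname{Lip}\chi_i\le C/r_i$.

**Gradients.** For $1<q<\infty$ we have $\|\nabla f\|_q\asymp\|(-\Delta)^{1/2}f\|_q$ (see Strichartz, 1983). The operator $P_\beta-P_\alpha$ commutes with $\Delta$ and has norm at most $2$ on $L^1$ and $L^\infty$. Riesz–Thorin interpolation gives

$$\|\nabla(P_\beta-P_\alpha)f\|_q\le C\lambda(\beta)^\theta\|\nabla f\|_q,\qquad\theta=2\min\{1/p,1/q\}.\tag{8}$$

**Dual norms.** For a signed measure $\xi$ of total mass zero, let

$$\|\xi\|_{-1,p}=\sup\{\langle\xi,f\rangle: f\text{ Lipschitz},\ \|\nabla f\|_q\le1\}.$$

We abbreviate $\|\xi\|_{-1,1}$ to $\|\xi\|$. Kantorovich duality says that $W_1(\mu,\nu)=\|\mu-\nu\|$. For $p>1$,

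$$W_p(\mu,\nu)\le p\,a^{-1/q}\|\mu-\nu\|_{-1,p}\quad\text{if }\nu\ge a\sigma,\tag{9}$$

$$\|\mu-\nu\|_{-1,p}\le C\,W_p(\mu,\nu)\quad\text{if }\mu,\nu\le2\sigma.\tag{10}$$

Inequality (9) follows from the argument of Peyre (2018) and Ledoux (2017). By Hahn–Banach, $\mu-\nu=-\operatorname{div}(v\sigma)$ with $\|v\|_p=\|\mu-\nu\|_{-1,p}$. The path $(1-\tau)\nu+\tau\mu$ then has $W_p$-speed at most $(a(1-\tau))^{-1/q}\|v\|_p$, and we integrate over $\tau\in[0,1]$. For (10), integrate (7) against an optimal coupling and apply Hölder's inequality.

**Heat semigroup.** Let $H_\tau=e^{\tau\Delta}$, with kernel $k_\tau$ relative to $\sigma$, and put

$$\omega_r(u,\tau)^r=\iint|u(x)-u(y)|^r\,k_\tau(x,y)\,d\sigma(x)\,d\sigma(y).$$

The Gaussian bounds on $k_\tau$ and its gradient (Li & Yau, 1986), together with the Poincaré inequality on balls, give the standard estimates

$$\|\nabla H_\tau u\|_r\le C\tau^{-1/2}\|u\|_r,\qquad\|u-H_\tau u\|_r\le\omega_r(u,\tau)\le C\tau^{1/2}\|\nabla u\|_r.\tag{11}$$

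They hold for all $\tau>0$ and $1\le r\le\infty$, with the middle term omitted when $r=\infty$. We use them for $r\in\{p,q\}$.

### B.2. Proof of Theorem 3.1

Fix a finite set $S$, which we may assume symmetric, and an integer $N\ge1$.

**Part 1.** Fix $x_0\in\mathcal X$. For $x$ in its orbit under the group generated by $S$, let $|x|$ be the least length of a word taking $x_0$ to $x$. Choose $r$ below the injectivity radius so that the balls $B(x,r)$ with $|x|\le N$ are disjoint. On these balls define

$$\Phi(\exp_xv)=\exp_x(|x|v/N),$$

and let $\Phi$ be the identity elsewhere. Let $\mu$ be the image of $\sigma$ under $\Phi$.

We claim that $\rho(s\Phi(y),\Phi(sy))\le r/N$ for all $s\in S$ and all $y$. Suppose first that $y$ or $sy$ lies in one of the balls whose center has length less than $N$. Then $y\in B(x,r)$ for some $x$ with $|x|,|sx|\le N$. The two points lie on the geodesic from $sx$ to $sy$, at fractions $|x|/N$ and $|sx|/N$, which differ by at most $1/N$. In the remaining case, both points equal $sy$.

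Taking $y\sim\sigma$ gives $W_\infty(\mu,s\mu)\le r/N$. But $\mu$ has an atom of mass $\sigma(B(x_0,r))$ at $x_0$, so $W_\infty(\mu,\sigma)\ge r$. By (3), any constant in (2) is at least $N$.

**Part 2.** Partition $\mathcal X$ into the Voronoi cells of a maximal $r$-separated set, and let $Q(x)$ be the cell of $x$. Join $Q$ and $Q'$ if $sQ\cap Q'\ne\emptyset$ for some $s\in S$. This graph has degree at most $C|S|$, and each cell has mass at most $Cr^d$. Let $d_N$ be the graph distance truncated at $N$.

For small $r$, the cells of two independent uniform points are at distance $N$ with probability at least $1/2$. Averaging over Haar measure, we find $g\in G$ with

$$\int d_N\big(Q(x),Q(g^{-1}x)\big)\,d\sigma(x)\ge N/2.$$

Andoni et al. (2018, Theorem 1 and its proof) embed the $1/p$-th power of any finite metric into the finitely supported measures on $\mathbb R^3$ under $W_p$, with distortion arbitrarily close to $1$. After rescaling, we obtain $a>0$ and measures $\nu_Q$ on $[0,1]^3$ with

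$$a\,d_N(Q,Q')\le W_p(\nu_Q,\nu_{Q'})^p\le2a\,d_N(Q,Q').$$

For $0<\tau\le1$, let $\mu_\tau$ be the law of $(X,\tau Y)$, where $X\sim\sigma$ and $Y\sim\nu_{Q(X)}$ given $X$. Couplings that fix the first coordinate give $W_p(\mu_\tau,s\mu_\tau)^p\le2a\tau^p$ for $s\in S$.

For the lower bound we let $\tau\to0$, as in Carlier et al. (2010). The quantity $\tau^{-p}W_p(\mu_\tau,g\mu_\tau)^p$ is the optimal cost between $\mu_1$ and $g\mu_1$ for the cost function $(\tau^{-2}\rho(x,x')^2+|y-y'|^2)^{p/2}$. It is at most $3^{p/2}$, so every weak limit of optimal couplings is supported on $\{x=x'\}$. Hence

$$\liminf_{\tau\to0}\tau^{-p}W_p(\mu_\tau,g\mu_\tau)^p\ge\int W_p(\nu_{Q(x)},\nu_{Q(g^{-1}x)})^p\,d\sigma(x)\ge aN/2.$$

Any constant in (2) is therefore at least $(N/4)^{1/p}$.

**Part 3.** Let $F$ be the union of the supports of $\beta^{*j}$ for $0\le j<N$, and set

$$\xi=\sum_{j=0}^{N-1}\beta^{*j}*(\delta_x-\delta_y).$$

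If $y\ne x$ is close enough to $x$, the function $\rho(\cdot,Fy)$ equals $\rho(x,y)$ on $Fx$ and vanishes on $Fy$. Thus $\|\xi\|\ge N\rho(x,y)$. Telescoping gives $\|\xi-\beta*\xi\|\le2\rho(x,y)$.

By (11), $\|H_a\xi-\xi\|\to0$ as $a\to0$. Choose $a$ small, and then $\tau>0$ so small that $\mu=\sigma+\tau H_a\xi$ is a probability measure. Then $W_1(\mu,\sigma)>(N/3)\,W_1(\mu,\beta*\mu)$.

Since $N$ was arbitrary, all three statements follow. □

### B.3. Proof of Theorem 3.2 for $p=1$

By transitivity, $V(r)=\sigma(B(x,r))$ does not depend on $x$. We need two lemmas.

**Lemma B.1.** *For Lipschitz $f$, we have $|A_rf-f|\le r\operatorname{Lip}f$, and $|\nabla A_rf|\le(1+Cr)A_r|\nabla f|$ almost everywhere.*

*Proof.* The first bound is immediate. The function $A_rf$ is Lipschitz, and $A_r$ commutes with isometries. The isometry group is a transitive compact Lie group, so every unit vector at $x$ is the value $Z(x)$ of a Killing field with $\|\nabla Z\|_\infty\le C$. Differentiating along its flow gives $Z(A_rf)(x)=A_r(Zf)(x)$. Finally, $|Z|\le1+Cr$ on $B(x,r)$. □

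For a signed measure $\xi$ of mass zero, define

$$\xi^*(x)=\sup\left\{\frac{|\langle\xi,f\rangle|}{\sigma(B)}:\ B\ni x\text{ a ball},\ \operatorname{Lip}f\le1,\ f=0\text{ off }B\right\}.$$

The sets $\{\xi^*>h\}$ are open, and $(g^{-1}\xi)^*=\xi^*\circ g$.

**Lemma B.2.** *For $h>0$, we have $\sigma(\xi^*>h)\le C\|\xi\|/h$.*

*Proof.* Take a compact subset of $\{\xi^*>h\}$. By the Vitali lemma, it is covered by the triples of finitely many disjoint balls $B_j$, each carrying a $1$-Lipschitz function $f_j$ that vanishes off $B_j$ and satisfies $\langle\xi,f_j\rangle>h\sigma(B_j)$. Since $\nabla f_j=0$ almost everywhere off $B_j$, the sum $\sum_jf_j$ is $1$-Lipschitz. So $h\sum_j\sigma(B_j)\le\|\xi\|$, and doubling finishes the proof. □

The following estimate is the core of the paper.

**Proposition B.3.** *If $\xi$ and $\zeta$ have mass zero and $\|\xi\|,\|\zeta\|\le1$, then*

$$\mathbb E_{g\sim\beta}\|\xi-g\zeta\|\ge\|\xi\|-C\lambda(\beta)^{2/(d+5)}.$$

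*Proof.* Write $\lambda=\lambda(\beta)$. It suffices to prove the bound with error $Ct$ for every $t>0$ such that

$$\lambda^2\le t^{d+5}.\tag{12}$$

We may assume that $t<1$ is below a small constant depending on $\mathcal X$, since otherwise the claim is trivial. Put

$$\Omega=\{\zeta^*>t^{-2}\},\qquad E=\{\xi^*>t^{-1}\}.$$

By Lemma B.2, $\sigma(\Omega)\le Ct^2<1$ and $\sigma(E)\le Ct$. If a ball $B$ meets $\Omega^c$ and $f$ vanishes off $B$, then

$$|\langle\zeta,f\rangle|\le t^{-2}\sigma(B)\operatorname{Lip}f.\tag{13}$$

**Step 1: smoothing on $\Omega$.** Take a Whitney cover $(B_i,\chi_i)$ of $\Omega$. For a set $I$ of indices, define

$$J_if=\chi_i\,(A_{tr_i}f-f),\qquad T_If=f+\sum_{i\in I}J_if.$$

Write $T$ when $I$ contains all indices. The operator $Tf=1_{\Omega^c}f+\sum_i\chi_iA_{tr_i}f$ is given by a Markov kernel.

The function $J_if$ vanishes off $B_i$. By Lemma B.1, $|J_if|\le tr_i\chi_i\operatorname{Lip}f$ and $\operatorname{Lip}(J_if)\le C\operatorname{Lip}f$. Only finitely many $r_i$ exceed any positive number, so the series converges uniformly. For finite $I$,

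$$\nabla T_If=\Big(1-\sum_{I}\chi_i\Big)\nabla f+\sum_I\chi_i\nabla A_{tr_i}f+\sum_I(A_{tr_i}f-f)\nabla\chi_i.$$

The first two terms form a convex combination of vectors of length at most $(1+Ct)\operatorname{Lip}f$. The third has length at most $Ct\operatorname{Lip}f$, by bounded overlap. Passing to the limit, we get for every $I$

$$\operatorname{Lip}(T_If)\le(1+Ct)\operatorname{Lip}f.\tag{14}$$

**Step 2: a bound on every ball.** We claim that if $a$ vanishes off $Q=B(z,\ell)$, with $\operatorname{Lip}a\le1$ and $|a|\le\ell$, then

$$|\langle\zeta,Ta\rangle|\le Ct^{-d-2}\sigma(Q).\tag{15}$$

Let $R=\ell+\rho(z,\Omega^c)$. Both $\chi_ia$ and $\chi_iA_{tr_i}a$ vanish unless $2B_i$ meets $Q$. For the indices where it does,

$$|4r_i-\rho(z,\Omega^c)|\le\rho(x_i,z)\le2r_i+\ell.\tag{16}$$

In particular $r_i\le R/2$. So $Ta$ vanishes off $B(z,3R)$, and this ball meets $\Omega^c$. By (13),

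$$|\langle\zeta,Ta\rangle|\le Ct^{-2}V(R)\operatorname{Lip}(Ta).$$

If $R\le4\ell$, then (15) follows from (14) and doubling.

If $R>4\ell$, then $Q\subset\Omega$, so $Ta=\sum_i\chi_iA_{tr_i}a$. By (16), every contributing index has $r_i\ge R/12$, and hence $V(tr_i)\ge t^dV(R)/C$. The bounds on $a$ and Lemma B.1 give

$$|A_{tr_i}a|\le\frac{\ell\,V(\ell)}{V(tr_i)},\qquad|\nabla A_{tr_i}a|\le\frac{C\,V(\ell)}{V(tr_i)}.$$

Since $\ell\operatorname{Lip}\chi_i\le C$ and the overlap is bounded, $\operatorname{Lip}(Ta)\le Ct^{-d}V(\ell)/V(R)$. This proves (15).

**Step 3: averaged test functions.** Choose a $1$-Lipschitz $\phi$ with $\langle\xi,\phi\rangle=\|\xi\|$, and let $\psi=P_\beta\phi$. We claim that

$$|\langle\zeta,T\psi\rangle|\le Ct.\tag{17}$$

The function $\psi$ is $1$-Lipschitz. Since $P_\alpha\phi$ is constant, (8) with $q=2$ gives $\|\nabla\psi\|_2\le C\lambda$. The open set $U=\{\mathcal M|\nabla\psi|>t\}$ therefore satisfies

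$$\sigma(U)\le C\lambda^2t^{-2}\le Ct^{d+3}<1.$$

By (7), $\psi$ is $Ct$-Lipschitz on $U^c$. Extend this restriction to a $Ct$-Lipschitz function $\psi_1$ on $\mathcal X$. By (14), $|\langle\zeta,T\psi_1\rangle|\le Ct$.

The remainder $\psi_2=\psi-\psi_1$ is $C$-Lipschitz and vanishes off $U$. Let $(Q_j,\chi_j')$ be a Whitney cover of $U$, with radii $\ell_j$. Each $\chi'_j\psi_2$ vanishes off $Q_j$, is bounded by $C\ell_j$, and is $C$-Lipschitz. These functions sum uniformly to $\psi_2$. By (15),

$$|\langle\zeta,T\psi_2\rangle|\le Ct^{-d-2}\sum_j\sigma(Q_j)\le Ct^{-d-2}\sigma(U)\le Ct.$$

This proves (17).

**Step 4: one test function for each $g$.** For $g\in G$, define

$$I_g=\{i:B_i\not\subset g^{-1}E\},\qquad h_g=T_{I_g}(\phi\circ g).$$

If $i\in I_g$, then $B_i$ contains a point where $(g^{-1}\xi)^*\le t^{-1}$. Hence

$$|\langle g^{-1}\xi,J_i(\phi\circ g)\rangle|\le Ct^{-1}\sigma(B_i).$$

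We have $\langle g^{-1}\xi,\phi\circ g\rangle=\|\xi\|$ and $\sum_i\sigma(B_i)\le C\sigma(\Omega)\le Ct^2$. Therefore

$$\langle g^{-1}\xi,h_g\rangle\ge\|\xi\|-Ct.\tag{18}$$

If $i\notin I_g$, then $B_i\subset\Omega\cap g^{-1}E$. The ball $5B_i$ meets $\Omega^c$, so (13) gives $|\langle\zeta,J_i(\phi\circ g)\rangle|\le Ct^{-2}\sigma(B_i)$. Summing over these indices,

$$\langle\zeta,h_g\rangle\le\langle\zeta,T(\phi\circ g)\rangle+Ct^{-2}\sigma(\Omega\cap g^{-1}E).\tag{19}$$

Since $\|\xi-g\zeta\|=\|g^{-1}\xi-\zeta\|$, inequalities (14), (18) and (19) yield

$$(1+Ct)\|\xi-g\zeta\|\ge\|\xi\|-Ct-\langle\zeta,T(\phi\circ g)\rangle-Ct^{-2}\sigma(\Omega\cap g^{-1}E).$$

Now average over $g\sim\beta$. The term $\langle\zeta,T(\phi\circ g)\rangle$ has mean $\langle\zeta,T\psi\rangle$, which is bounded by (17). For the last term, (12) gives $\lambda\le t^3$, so

$$\mathbb E_{g\sim\beta}\,\sigma(\Omega\cap g^{-1}E)=\int_\Omega P_\beta1_E\,d\sigma\le\sigma(\Omega)\sigma(E)+\lambda\le Ct^3.$$

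Thus $(1+Ct)\,\mathbb E\|\xi-g\zeta\|\ge\|\xi\|-Ct$. As $\|\xi-g\zeta\|\le2$, the proposition follows. □

To deduce the theorem, let $m=\max\{W_p(\mu,\sigma),W_p(\nu,\sigma)\}$, which we may assume positive. Apply Proposition B.3 to $(\mu-\sigma)/m$ and $(\nu-\sigma)/m$. For $p=1$ this gives

$$W_p(\mu,\sigma)\le\big(\mathbb E_{g\sim\beta}W_p(\mu,g\nu)^p\big)^{1/p}+C_0\lambda(\beta)^\gamma m.\tag{20}$$

Exchange $\mu$ and $\nu$, and replace $\beta$ by its image under inversion. This replaces $P_\beta$ by its adjoint and leaves the right side unchanged. So the right side also bounds $W_p(\nu,\sigma)$, which proves (4). Inequality (5) follows from $W_p(\mu,h\nu)\le2m$. □

### B.4. Proof of Proposition 3.7 and of Theorem 3.2 for $p>1$

Let $w=W_p(\nu,\nu^G)$ and $t\in(0,1]$. Take an optimal coupling $(X,Y)$ of $\nu$ and $\nu^G$. Given $(X,Y)$, draw $Z$ uniformly from $B(X,t\rho(X,Y))$, with $Z=X$ if $X=Y$. The law $\nu_0$ of $Z$ satisfies $W_p(\nu,\nu_0)\le tw$.

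This ball lies in $B(Y,2\rho(X,Y))$ and fills at least a fraction $t^d/C$ of it. By (6), Hölder's inequality and $\nu^G\le L\sigma$,

$$|\langle\nu_0-\nu^G,f\rangle|\le Ct^{-d}\,\mathbb E\big[\rho(X,Y)\,\mathcal M|\nabla f|(Y)\big]\le CL^{1/q}t^{-d}w\,\|\nabla f\|_q.\tag{21}$$

Set $\nu_1=(1-t^p)\nu_0+t^p\nu^G$. Convexity gives $W_p(\nu,\nu_1)\le2tw$, and we have $\nu_1^G\ge t^pL^{-1}\sigma$. Since $\nu^G$ is invariant,

$$\langle\beta*\nu_1-\nu_1^G,f\rangle=(1-t^p)\,\big\langle\nu_0-\nu^G,(P_\beta-P_\alpha)f\big\rangle.$$

Combining (21), (8) and (9), we obtain

$$W_p(\beta*\nu_1,\nu_1^G)\le CL^{2/q}\,t^{-(d+p-1)}\lambda(\beta)^\theta w.$$

Averaging over isometries does not increase $W_p$, so

$$W_p(\beta*\nu,\nu^G)\le4tw+CL^2t^{-(d+p-1)}\lambda(\beta)^\theta w.$$

Take $t=\lambda(\beta)^{\theta/(d+p)}=\lambda(\beta)^\gamma$, or let $t\to0$ if $\lambda(\beta)=0$. This proves Proposition 3.7.

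For a transitive action we have $\nu^G=\sigma$ and $L=1$. Inequality (20) then follows from

$$W_p(\mu,\sigma)\le W_p(\mu,\beta*\nu)+W_p(\beta*\nu,\sigma)$$

and the convexity of $W_p^p$. It implies (4) and (5) as before. □

### B.5. Proof of Theorem 3.4

**(a) implies (b).** Choose an integer $1\le k\le C/(1-\lambda(\beta_S))$ with $C_0\lambda(\beta_S)^{k\gamma}\le1/2$. The measure $\beta_S^{*k}$ is supported on words of length at most $k$. Each such word moves $\mu$ by at most $k\max_sW_p(\mu,s\mu)$. So (5) gives (2) with $K=4k$. Clearly (b) implies (c).

**(a) implies (d).** The same argument, using Proposition B.3 with $\zeta=\xi$, gives

$$\|\xi\|\le2k\max_{s\in S}\|\xi-s\xi\|$$

on the normed space $\mathcal F$ of finitely supported measures of mass zero. The map $(\xi-s\xi)_{s\in S}\mapsto\langle\xi,f\rangle$ is therefore a well-defined bounded functional on a subspace of $\mathcal F^S$. Extend it by Hahn–Banach.

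Every bounded functional on $\mathcal F$ is integration against a Lipschitz function. We thus obtain Lipschitz functions $u_s$ with

$$\langle\xi,f\rangle=\sum_s\langle\xi-s\xi,u_s\rangle=\Big\langle\xi,\sum_s(u_s-u_s\circ s)\Big\rangle\qquad\text{for all }\xi\in\mathcal F.$$

So $f-\sum_s(u_s-u_s\circ s)$ is constant. Its integral is zero, which proves (d).

**(d) implies (c).** By the open mapping theorem, the $u_s$ can be chosen with $\sum_s\operatorname{Lip}u_s\le K'\operatorname{Lip}f$, where $K'$ does not depend on $f$. Then $\langle\mu-\sigma,f\rangle=\sum_s\langle\mu-s\mu,u_s\rangle$ gives $W_1(\mu,\sigma)\le K'\max_sW_1(\mu,s\mu)$. Now use (3).

**(c) implies (a).** Let $\xi$ be a bounded function of mean zero, identified with $\xi\sigma$. Apply (2) and (3) to $\mu=(1+\tau\xi)\sigma$, with $\tau>0$ and $|\tau\xi|\le1/2$. By (9) and (10), or by Kantorovich duality if $p=1$,

$$\|\xi\|_{-1,p}\le CK\max_s\|\xi-\xi\circ s\|_{-1,p}.$$

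Dualizing (11) with $r=q$ gives, for bounded $F$ and $a,b>0$,

$$\|H_a\xi\|_p\le Ca^{-1/2}\|\xi\|_{-1,p},\qquad\|F-H_bF\|_{-1,p}\le Cb^{1/2}\|F\|_p.$$

Take $\xi=F-H_bF$. Since the heat semigroup commutes with isometries,

$$\|H_aF-H_{a+b}F\|_p\le CK\sqrt{b/a}\,\max_s\|F-F\circ s\|_p.\tag{22}$$

Suppose that $S$ has no gap. The quadratic form $\sum_s\|f-f\circ s\|_2^2$ splits over the eigenspaces of $\Delta$. So there are real eigenfunctions $f_n$ with

$$-\Delta f_n=f_n/\tau_n,\qquad\|f_n\|_2=1,\qquad\max_s\|f_n-f_n\circ s\|_2\to0,$$

where $0<\tau_n<\infty$. They satisfy $\omega_2(f_n,\tau)^2=2(1-e^{-\tau/\tau_n})$.

Put $F_n=\operatorname{sgn}(f_n)|f_n|^{2/p}$. This is the Mazur map. It is a uniform homeomorphism between the unit spheres of $L^2$ and $L^p$ over any measure space, with moduli depending only on $p$ (Benyamini & Lindenstrauss, 2000, Theorem 9.1).

Applied over $\sigma$, it gives $\max_s\|F_n-F_n\circ s\|_p\to0$. Next apply it over $k_\tau(x,y)\,d\sigma(x)\,d\sigma(y)$, to the unit vectors $f_n(x)$ and $f_n(y)$. This gives $c>0$ such that, for all sufficiently small $\eta>0$ and all $n$,

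$$\omega_p(F_n,\tau_n)\ge c,\qquad\omega_p(F_n,\eta^2\tau_n)\le c/8.$$

Let $a=\eta^2\tau_n$ and $b=\eta^{-2}\tau_n$. By (11),

$$\|F_n-H_aF_n\|_p\le c/8,\qquad\omega_p(H_{a+b}F_n,\tau_n)\le C\eta.$$

Fix $\eta$ so small that also $C\eta\le c/2$. The triangle inequality gives

$$c\le\omega_p(F_n,\tau_n)\le2\|F_n-H_{a+b}F_n\|_p+c/2.$$

Hence $\|H_aF_n-H_{a+b}F_n\|_p\ge c/4-c/8=c/8$ for every $n$. But $\sqrt{b/a}=\eta^{-2}$ is fixed, so the right side of (22) tends to zero. This contradiction proves (a). □
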